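# Lazy Versions of the Greedy Multiplicative Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the arithmetic cost of the Southwell-Schwarz iteration, the subspace correction method that always treats a subspace with a nearly maximal residual. On a multilevel generating system with $N$ functions, a single coarse-level step can change a fixed fraction of all residuals. We show that such steps can be frequent. For certain mesh-dependent diffusion coefficients, arbitrarily close to 1, keeping the residuals of the exact greedy method up to date takes at least a constant times $N^{3/2}$ operations before the error is halved. We then prove that, for every fixed weakness parameter $\beta<1$, the iteration can be carried out in exact arithmetic with $O(N\log^5N)$ operations per digit of accuracy, for all bounded, uniformly elliptic coefficients and in every dimension. The proof rests on a bound for the quadratic variation of the greedy iterates. It also covers well-conditioned hierarchical matrices and well-conditioned sparse matrices of small degeneracy. For hierarchical matrices, the exact pick $\beta=1$ needs almost quadratic time unless the strong exponential time hypothesis fails.

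*Keywords:* subspace correction, Gauss-Southwell, multiplicative Schwarz, multilevel generating system, complexity

*2020 MSC:* 65F10, 65N55, 65Y20, 68Q17

## 1. Introduction

This note is concerned with the price of the greedy ordering in the multiplicative Schwarz method. Griebel and Oswald [6] proved that $O(N)$ greedy steps reduce the error by a fixed factor if the space splitting into $N$ subspaces is well-conditioned. Their main example is the multilevel generating system [5] for an elliptic problem, with $J\approx\log N$ levels. They close by stating that $O(N)$ steps can be realized in $O(NJ^\nu)$ operations if only the affected residuals are updated. Here $\nu$ may depend on the dimension, the coefficients and the data structures. For details they refer to the thesis [17], which we have not seen.

The stiffness matrix of the generating system has $O(NJ)$ nonzero entries, so its columns are short on average. For variable coefficients, however, a coarse-level column has about $N$ entries, and a greedy rule need not visit the columns equally often. We therefore ask how often the coarse levels can be picked, and what a greedy sweep really costs.

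There are two answers (Theorem 3).

- The coarsest function can be picked a constant times $\sqrt N$ times in $N$ steps. Hence updating the affected residuals admits no bound $O(NJ^\nu)$ in terms of the ellipticity constants.
- For every weakness parameter $\beta<1$, a different implementation needs $O((1-\beta)^{-2}NJ^5)$ operations per digit, for all bounded, uniformly elliptic coefficients. It postpones residual updates, yet in exact arithmetic it produces a true run of the method in [6].

The implementation works for a general class of factored matrices (Theorem 1). For this class, $\beta<1$ is necessary under a standard complexity hypothesis (Theorem 2).

The best general bound we know for a greedy step is the length of the longest column times $\log N$, obtained by storing the residuals in a heap [10]. Cheaper picks have been based on active sets [13], nearest neighbor search [4], bounds for the residuals [16], and the removal of small matrix entries [12]. To our knowledge, none of these gives nearly linear cost with a prescribed $\beta$ for the matrices considered here.

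Postponing updates of slowly changing vectors is a well-known device in interior point and flow algorithms [2, 3, 19]. There the motion of the vector is limited by the design of the steps. In our case the steps are prescribed, and the main point is that the greedy pick itself limits the motion.

Section 2 recalls the method and describes its lazy implementation. Section 3 contains the general complexity results and some comments. In Section 4 we apply them to sparse and hierarchical matrices and to multilevel discretizations, and construct the example with many coarse-level picks.

## 2. Space Splittings and Lazy Southwell-Schwarz Algorithms

Let $V$ be a Hilbert space with scalar product $a(\cdot,\cdot)$ and norm $\|\cdot\|_a$, and let $F$ be a bounded linear functional. We seek $u\in V$ with $a(u,v)=F(v)$ for all $v\in V$. A space splitting is given by Hilbert spaces $H_i$ with scalar products $a_i$, and linear operators $R_i:H_i\to V$ with $\|R_iv_i\|_a^2\le\gamma_i a_i(v_i,v_i)$, $i=1,\ldots,N$. The residuals $r_i^{(m)}\in H_i$ of an iterate $u^{(m)}$ with error $e^{(m)}=u-u^{(m)}$ are defined by

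$$a_i(r_i^{(m)},v_i)=a(e^{(m)},R_iv_i),\qquad v_i\in H_i .$$

Fix a weakness parameter $0<\beta\le1$ and a relaxation parameter $0<\omega<2$. A step of the *Southwell-Schwarz iteration* [6] chooses an index $i^*=i_m$ with

$$\rho_m^2:=\gamma_{i^*}^{-1}a_{i^*}(r_{i^*}^{(m)},r_{i^*}^{(m)})\ \ge\ \beta^2\max_i\gamma_i^{-1}a_i(r_i^{(m)},r_i^{(m)}) \tag{1}$$

and sets $u^{(m+1)}=u^{(m)}+\omega\gamma_{i^*}^{-1}R_{i^*}r_{i^*}^{(m)}$. Expanding the square shows that $E_m:=\|e^{(m)}\|_a^2$ satisfies

$$E_m-E_{m+1}\ge\omega(2-\omega)\rho_m^2 . \tag{2}$$

For the cost estimates we use the splitting into the one-dimensional spaces given by a generating system $\phi_1,\ldots,\phi_N$ of $V$, where $N\ge2$ and $a(\phi_i,\phi_i)=\gamma_i=1$. Put $A_{ik}=a(\phi_k,\phi_i)$ and $f_i=F(\phi_i)$. The iterate $\sum_ix_i\phi_i$ has the residual vector $r=f-Ax$. A step picks $i^*$ with $|r_{i^*}|\ge\beta\|r\|_\infty$ and adds $\omega r_{i^*}$ to $x_{i^*}$.

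The matrix $A$ may be singular. Its smallest and largest nonzero eigenvalues $\lambda_{\min},\lambda_{\max}$ are the stability constants of the splitting. We write $\kappa=\lambda_{\max}/\lambda_{\min}$, and recall that

$$\lambda_{\min}\|e\|_a^2\le\|r\|_2^2\le\lambda_{\max}\|e\|_a^2 . \tag{3}$$

Arithmetic is exact. Arithmetic operations, comparisons and memory accesses have unit cost.

We call a representation

$$A=S+BZ \tag{4}$$

an *admissible factorization with parameters* $s,D\ge1$ and $\Theta>0$ if it has the following two properties.

(F1) Every column of $S$ and of $Z$ has at most $s$ nonzero entries, and every row of $B$ has at most $D$.

(F2) Every column of $B$ has Euclidean norm at most 1, and $\|Zx\|_2^2\le\Theta\,x^TAx$ for all $x\in\mathbb R^N$.

The matrices $B$ and $Z$ may be rectangular. We discard zero columns of $B$, so at most $DN$ columns remain. After a step, $Sx$ and $z=Zx$ are cheap to update. The product $Bz$ is not, because $B$ may have long columns. For each nonzero entry $B_{ik}$ we therefore keep a possibly outdated copy $z_{ik}$ of $z_k$, and we work with

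$$\tilde r_i=f_i-(Sx)_i-\sum_kB_{ik}z_{ik}. \tag{5}$$

The *lazy Southwell-Schwarz iteration* with $\beta<1$ proceeds in stages. At the beginning of a stage we compute $z$ and $r$ exactly, and stop if $r=0$. Otherwise we set

$$\tau=\frac{\|r\|_2}{3\sqrt N},\qquad \eta=\frac{(1-\beta)\tau}{2},\qquad z_{ik}=z_k,\qquad \tilde r=r,$$

and repeat the following substeps.

1. **Greedy pick:** Let $i^*$ maximize $|\tilde r_i|$. If $|\tilde r_{i^*}|<\tau$, end the stage.

2. **Residual computation:** Compute the single exact residual
$$r_{i^*}=\tilde r_{i^*}-\sum_kB_{i^*k}(z_k-z_{i^*k}).$$

3. **Linear update:** Add $\omega r_{i^*}$ to $x_{i^*}$. Update $z$ and $\tilde r$ accordingly, using column $i^*$ of $Z$ and of $S$.

4. **Lazy refresh:** For every pair $(i,k)$ with $|B_{ik}(z_k-z_{ik})|>\eta/D$, subtract $B_{ik}(z_k-z_{ik})$ from $\tilde r_i$ and set $z_{ik}=z_k$.

The numbers $|\tilde r_i|$ are stored in a heap. For each $k$, two further heaps hold the upper and the lower endpoints of the intervals with center $z_{ik}$ and radius $\eta/(D|B_{ik}|)$. When $z_k$ changes, the tops of these two heaps show whether a refresh is due. Thus a step costs $O((s+D)\log N)$ operations, plus $O(\log N)$ for each refresh. The initialization of a stage costs $O((s+D)N)$.

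## 3. Complexity Results and Discussion

The number of refreshes is controlled by part a) of the following theorem, which needs no stability assumption.

**Theorem 1** *a) For every space splitting, every run of the Southwell-Schwarz iteration satisfies*

$$\|u^{(m')}-u^{(m)}\|_a^2\le\frac{4}{\beta(2-\omega)}\,(E_m-E_{m'}),\qquad 0\le m\le m'. \tag{6}$$

*b) Let an admissible factorization (4) be given, let $1/2\le\beta<1$, and put $\bar N=N\max(1,\lambda_{\min}^{-1})$. Every step of the lazy iteration is a Southwell-Schwarz step with parameters $\beta$ and $\omega$. Every stage reduces $\|r\|_2$ at least by the factor 2, and costs at most*

$$C_\omega\Big(s+D+\frac{\Theta D^2\log^2\bar N}{(1-\beta)^2}\Big)\bar N\log N \tag{7}$$

*operations, where $C_\omega$ depends only on $\omega$. For $0<\varepsilon<1$, the energy error is reduced by the factor $\varepsilon$ after at most $\lceil\log_2(\sqrt\kappa/\varepsilon)\rceil$ stages.*

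**Proof.** For part a), let $m<m'$, and choose $k\in\{m,\ldots,m'-1\}$ such that $\rho_k$ is minimal. Write $\Delta_l=u^{(l+1)}-u^{(l)}$ and $c=2/(\beta(2-\omega))>1$. For $m\le l<m'$, we use the Cauchy-Schwarz inequality, the rule (1) at step $k$, the minimality of $\rho_k$, and (2):

$$|a(e^{(k)},\Delta_l)|=\frac{\omega}{\gamma_{i_l}}\big|a_{i_l}(r_{i_l}^{(k)},r_{i_l}^{(l)})\big|\le\frac\omega\beta\rho_k\rho_l\le\frac\omega\beta\rho_l^2\le\frac c2(E_l-E_{l+1}).$$

Let $v=\sum_{m\le l<k}\Delta_l$ and $w=\sum_{k\le l<m'}\Delta_l$. Since $e^{(m)}=e^{(k)}+v$ and $e^{(m')}=e^{(k)}-w$, we obtain

$$
\begin{aligned}
\|v\|_a^2&=E_m-E_k-2a(e^{(k)},v)\le(c+1)(E_m-E_k),\\
\|w\|_a^2&=2a(e^{(k)},w)-(E_k-E_{m'})\le(c-1)(E_k-E_{m'}).
\end{aligned}
$$

The triangle and Cauchy-Schwarz inequalities give $\|v+w\|_a^2\le2c(E_m-E_{m'})$, which is (6).

For part b), note that substeps 3 and 4 preserve (5), so substep 2 returns the true residual. By (F1) and substep 4, we have $\|\tilde r-r\|_\infty\le\eta$ at every pick. If the stage does not end there, then

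$$\frac{|r_{i^*}|}{\|r\|_\infty}\ge\frac{\|\tilde r\|_\infty-\eta}{\|\tilde r\|_\infty+\eta}\ge1-\frac{2\eta}{\tau}=\beta,\qquad |r_{i^*}|\ge\tau-\eta\ge\frac\tau2 .$$

Hence (1) holds. If the stage ends, then $\|r\|_\infty<3\tau/2$, so $\|r\|_2$ has been halved. The bound on the number of stages now follows from (3).

Consider one stage, and number its iterates starting from 0. By (3), $E_0\le9N\tau^2/\lambda_{\min}$. Therefore (2) shows that the stage has

$$n\le\frac{36N}{\omega(2-\omega)\lambda_{\min}} \tag{8}$$

steps.

It remains to count the refreshes. Define the quadratic variation of the coordinate $z_k$ by

$$W_k=\max_{0\le m_0<\cdots<m_\nu\le n}\ \sum_{l=1}^{\nu}\big|z_k^{(m_l)}-z_k^{(m_{l-1})}\big|^2 .$$

When the pair $(i,k)$ is refreshed, $z_k$ has changed by more than $\eta/(D|B_{ik}|)$ since its previous refresh, or since the start of the stage. So this pair is refreshed at most $D^2\eta^{-2}B_{ik}^2W_k$ times. Summing over $i$ with (F2), the total number of refreshes is at most

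$$D^2\eta^{-2}\sum_kW_k . \tag{9}$$

Let $L=1+\lfloor\log_2n\rfloor$. Let $\mathcal I$ be the set of intervals $[q2^j,(q+1)2^j]\subset[0,n]$ with integers $q,j\ge0$, and write $\Delta_I$ for the increment of a quantity over $I$. Every subinterval of $[0,n]$ with integer endpoints is a union of at most $2L$ nonoverlapping members of $\mathcal I$. Nonoverlapping subintervals use different members. By the Cauchy-Schwarz inequality,

$$W_k\le2L\sum_{I\in\mathcal I}|\Delta_Iz_k|^2 .$$

The members of $\mathcal I$ have $L$ different lengths, and those of equal length do not overlap. Summing over $k$, and applying (F2) and then (6), we get

$$\sum_kW_k\le2L\Theta\sum_{I\in\mathcal I}\|\Delta_Iu\|_a^2\le\frac{8L^2\Theta}{\beta(2-\omega)}E_0 .$$

Consequently, (9) is at most

$$\frac{288\,\Theta D^2L^2N}{\beta(1-\beta)^2(2-\omega)\lambda_{\min}} .$$

Together with (8) and the operation counts of Section 2, this proves (7). $\square$

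The restriction $\beta\ge1/2$ is harmless, because a pick that satisfies (1) also does so for every smaller $\beta$. The restriction $\beta<1$ is essential.

To see this, we use the *orthogonal vectors problem*. Given $p_1,\ldots,p_n,q_1,\ldots,q_n\in\{0,1\}^D$, one has to decide whether $p_i\cdot q_j=0$ for some $i,j$. By a result of Williams [18], the strong exponential time hypothesis (SETH) implies that for $D=\lceil\log^2n\rceil$ and any $\varepsilon>0$, this cannot be done in time $O(n^{2-\varepsilon})$ on a word RAM.

**Theorem 2** *Let $\beta=\omega=1$ and $x^{(0)}=0$. Consider rational positive definite systems with unit diagonal and $\kappa\le2$, given by an admissible factorization with $s=D=O(\log^2N)$ and $\Theta=1$. If SETH holds, then for no $\varepsilon>0$ can the first $N/2$ picks be computed for all such systems in time $O(N^{2-\varepsilon})$ on a word RAM.*

**Proof.** Take an instance of the orthogonal vectors problem. By repeating vectors we may assume that $n$ is a square. Put $N=2n$, $\delta=1/(4nD)$, $q_{n+1}=q_n$, and

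$$f_j=1+\delta\,\frac{n-j}{4n},\qquad f_{n+i}=1+\delta\Big(\frac12-p_i\cdot q_1\Big),\qquad 1\le i,j\le n .$$

Let $X$ and $Y$ be the $n\times D$ matrices with rows $p_i$ and $(q_{j+1}-q_j)/f_j$, respectively. Set $A=I+BZ$, where

$$B=\frac1{\sqrt n}\begin{pmatrix}Y&0\\0&X\end{pmatrix},\qquad Z=\delta\sqrt n\begin{pmatrix}0&X^T\\Y^T&0\end{pmatrix}.$$

All data are fractions with $O(\log n)$ bits. The matrix $A$ is symmetric with unit diagonal. Since the entries of $X$ and $Y$ have modulus at most 1, we have $\|A-I\|_2\le\delta nD=1/4$ and $\|Z\|_F^2\le1/8$. Thus $\kappa\le2$, and the factorization is admissible with the stated parameters.

Suppose the first $j-1$ picks were $1,\ldots,j-1$, where $j\le n$. Then the first $n$ residuals are $0,\ldots,0,f_j,\ldots,f_n$, and the largest of them is $f_j\in[1,1+\delta/4)$. The other residuals are

$$r_{n+i}=1+\delta\Big(\frac12-p_i\cdot q_j\Big)>0 .$$

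So the next pick is larger than $n$ if $q_j$ is orthogonal to some $p_i$, and it equals $j$ otherwise. The first $n$ picks therefore solve the given instance. $\square$

Some comments on these results and their sources follow.

- Sakai [14] proved inequalities of the type (6) for products of projections in quasi-periodic order, with constants depending on the period. Our proof is a variation of Jones' convergence argument for projection pursuit [8], which also tests the error at a small step against the other steps. We have not found (6) in the literature, but it is short enough that it may have been noticed before. The dyadic bound for $W_k$ is the classical Rademacher-Menshov argument, in the form used for the square variation in [9].

- The greedy order is needed in (6). Project a unit vector in the plane successively onto the lines at angles $\pi l/n$ to it, $l=1,\ldots,n$. The vector moves by almost 2, while its squared norm decreases by only $O(1/n)$.

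- Inequality (6) controls the function $u^{(m)}$. For a redundant generating system, it says nothing about the component of $x^{(m)}$ in the kernel of $A$. This is why the algorithm monitors $z=Zx$, which by (F2) depends only on $u^{(m)}$.

- The estimate (7) is amortized over a stage. A single step may still cause many refreshes.

## 4. Examples

We first consider positive definite matrices with unit diagonal. A symmetric matrix is called *$D$-degenerate* if, after a symmetric permutation, each row has at most $D$ nonzero entries to the left of the diagonal. Individual rows may still be full. For instance, every symmetric matrix with a planar graph is 5-degenerate.

**Corollary** *Let $A$ be positive definite with unit diagonal, and let $1/2\le\beta<1$. The constants below depend only on $\omega$ and on an upper bound for $\kappa$.*

*a) If $A$ is $D$-degenerate, a stage costs $O((1-\beta)^{-2}D^2N\log^3N)$ operations.*

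*b) Let $A$ be partitioned into blocks $A_b=U_bV_b^T$, where $V_b$ has at most $k$ columns, which are orthonormal. Suppose each row and each column of $A$ meets at most $H$ blocks. If the factors are given, a stage costs $O((1-\beta)^{-2}k^2H^3N\log^3N)$ operations.*

**Proof.** We have $\kappa^{-1}\le\lambda_{\min}\le1$, so $\bar N\le\kappa N$.

In case a), let $S$ be the upper triangular part of the permuted matrix, including the diagonal. Put $B=\lambda_{\max}^{-1/2}(A-S)$ and $Z=\lambda_{\max}^{1/2}I$. The squared norm of column $l$ of $A$ is at most $\lambda_{\max}A_{ll}=\lambda_{\max}$. Hence the factorization is admissible with $s=D+1$ and $\Theta=\kappa$.

In case b), put $S=0$. Let $B$ collect the columns of all $U_b/\lambda_{\max}$, and let $Z$ collect the rows of all $\lambda_{\max}V_b^T$, both extended by zero. Then $s=D=kH$. Moreover, $\|U_b\|_2=\|A_b\|_2\le\lambda_{\max}$ and

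$$\|Zx\|_2^2\le H\lambda_{\max}^2\|x\|_2^2\le H\kappa^2\,x^TAx .$$

In both cases the claim follows from (7). $\square$

The algorithm uses only the products $B_{ik}z_k$, so $\lambda_{\max}$ need not be known.

Part b) covers hierarchical matrices [7], and the matrices in Theorem 2 also have this form. The dense Toeplitz test matrix of [6] has off-diagonal entries $c\sin(\pi(i-j)/2)/(i-j)$. Expanding $1/(i-j)$ in geometric series on well-separated blocks approximates it to accuracy $\delta$ in the spectral norm, with $H=O(\log N)$ and $k=O(\log(N/\delta))$. Part b) applies to this approximation.

We now turn to the multilevel generating system. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Let $\mathcal T_0,\mathcal T_1,\ldots$ be conforming simplicial partitions obtained by regular dyadic refinement. Denote by $V_j\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions on $\mathcal T_j$. On $V=V_J$, $J\ge1$, we consider

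$$a(u,v)=\int_\Omega K\nabla u\cdot\nabla v\,dx,$$

where $K$ is measurable and symmetric, with eigenvalues in $[K_{\min},K_{\max}]\subset(0,\infty)$.

The generating system consists of the nodal basis functions $\phi_{j,i}$ of $V_0,\ldots,V_J$, normalized in $\|\cdot\|_a$. It has $N\approx2^{dJ}$ elements, and

$$\Big\|\sum_ix_i\phi_{j,i}\Big\|_{L_2}^2\approx4^{-j}\sum_ix_i^2 .$$

We use the classical norm equivalence [1, 11]

$$\|v\|_a^2\approx\inf\Big\{\sum_{j=0}^J4^j\|v_j\|_{L_2}^2:\ v=\sum_{j=0}^Jv_j,\ v_j\in V_j\Big\},\qquad v\in V_J. \tag{10}$$

Its constants depend only on $\Omega,\mathcal T_0,K_{\min},K_{\max}$. It says that $\lambda_{\min}\approx\lambda_{\max}\approx1$.

**Theorem 3** *a) Let $1/2\le\beta<1$ and $0<\varepsilon<1$. Given the stiffness matrix and the load vector on level $J$, the lazy Southwell-Schwarz iteration reduces the energy error by the factor $\varepsilon$ in*

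$$O\big((1-\beta)^{-2}NJ^5\log(2/\varepsilon)\big)$$

*operations, including the setup. The constant depends only on $\Omega,\mathcal T_0,K_{\min},K_{\max},\omega$.*

*b) Let $\beta=\omega=1$, $F=0$ and $\Omega=(-1,1)^d$, $d\ge1$. There are a partition $\mathcal T_0$ and constants $c,C,\epsilon_0>0$, depending only on $d$, with the following property. For $0<\epsilon\le\epsilon_0$ and all sufficiently large $J$, there are an initial guess and a scalar coefficient $K$, depending on $J$, with $|K-1|\le C\epsilon$, such that:*

- *the coarsest basis function is picked at least $c\epsilon N^{1/2}$ times within the first $N$ steps, before the energy error has been halved;*
- *each of these picks changes at least $cN$ residuals.*

*In particular, every implementation that keeps the residual vector up to date needs at least $c^2\epsilon N^{3/2}$ operations.*

**Proof of a).** We construct an admissible factorization from local projectors of Scott-Zhang type [15].

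For each $(j,i)$, choose a simplex of $\mathcal T_j$ in the support of $\phi_{j,i}$. Let $\tilde\phi_{j,i}$ be linear on this simplex and zero outside. We require $(\tilde\phi_{j,i},\phi_{j,i})_{L_2}=1$, and that $\tilde\phi_{j,i}$ is orthogonal to the barycentric coordinates of the other vertices. Then

$$Q_jv=\sum_i(v,\tilde\phi_{j,i})_{L_2}\,\phi_{j,i}$$

defines projectors onto $V_j$ that are uniformly bounded in $L_2$. Put $Q_{-1}=0$.

If $x$ represents $v\in V_J$, let $Z_0x$ be the vector whose level-$j$ part consists of the coefficients of $(Q_j-Q_{j-1})v$. This vector also represents $v$, so $A=AZ_0$.

Take an optimal decomposition $v=\sum_lv_l$ in (10). Since $Q_j-Q_{j-1}$ annihilates $V_l$ for $l<j$, we have

$$2^j\|(Q_j-Q_{j-1})v\|_{L_2}\le C\sum_{l\ge j}2^{j-l}\cdot2^l\|v_l\|_{L_2}.$$

Young's inequality for convolutions gives $\|Z_0x\|_2^2\le C\|v\|_a^2=Cx^TAx$.

The function $(Q_j-Q_{j-1})\phi_{l,i}$ vanishes for $j>l$. By locality, it has $O(1)$ nonzero coefficients for $j\le l$. Thus each column of $Z_0$ has $O(J)$ nonzero entries.

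Now write $A=A'+A''$, where $A''$ contains the entries whose row belongs to a strictly finer level than their column. A basis function overlaps $O(1)$ functions on its own level and on each coarser level. Hence the columns of $A'$ and the rows of $A''$ have $O(J)$ nonzero entries. As in the Corollary, the columns of $A''$ have norm at most $\lambda_{\max}^{1/2}$. Therefore

$$S=A'Z_0,\qquad B=\lambda_{\max}^{-1/2}A'',\qquad Z=\lambda_{\max}^{1/2}Z_0$$

is an admissible factorization with $s=O(J^2)$, $D=O(J)$ and $\Theta=O(1)$.

The refinement equations yield $A$ and $f$ in $O(NJ)$ operations. Each entry of $Z_0$ needs $O(1)$ integrals of polynomials, and $S$ is formed in $O(NJ^2)$ operations. Theorem 1 b) completes the proof. $\square$

**Proof of b).** In this proof all constants depend only on $d$.

*The partitions.* Let $\mathcal T_j$ consist of the standard Kuhn triangulation of $[0,1]^d$ with mesh width $2^{-j}$, together with its reflections in the coordinate hyperplanes. It has $n_j=2^dd!\,2^{dj}$ simplices of equal volume.

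Let $a_0$ be the form with $K=1$. The space $V_0$ is spanned by $\phi_0=|\Omega|^{-1/2}(1-\|x\|_\infty)$, which satisfies $|\nabla\phi_0|^2=|\Omega|^{-1}$ almost everywhere.

There is a constant $\theta<1$ such that

$$|a_0(\phi,\phi')|\le\theta \tag{11}$$

for any two distinct $a_0$-normalized nodal basis functions, on any levels. Indeed, the left side is $O(2^{-ld/2})$ if the levels differ by $l$. For bounded $l$ there are only finitely many overlapping pairs up to similarity, and in none of them are the two functions proportional.

Choose levels $J''<J'<J$, with $J-J''$ bounded in terms of $d$, such that every $T\in\mathcal T_{J''}$ contains a simplex $T'\in\mathcal T_{J'}$ with two properties:

- $T'$ has a node of $\mathcal T_J$ in its interior;
- the distance of $T'$ from $\partial T$ exceeds the diameter of the support of every basis function of level at least $J'$.

Select one such node in each $T$. This gives $P=n_{J''}\approx N$ nodes $p_k$, with $a_0$-normalized level-$J$ basis functions $\psi_k$ that have disjoint supports. Every basis function of level at most $J'$ is linear on the support of each $\psi_k$. Every finer basis function overlaps at most one $\psi_k$.

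We number the nodes by digit reversal. Write

$$k-1=k_0+n_0(k_1+2^dk_2+2^{2d}k_3+\cdots),$$

and let $p_k$ lie in the simplex reached by taking simplex $k_0$ of $\mathcal T_0$, then its child $k_1$, and so on. For every $j\le J''$, the indices $1,\ldots,P$ then split into consecutive blocks of length $n_j$, each of which has exactly one node in every simplex of $\mathcal T_j$.

*The coefficient.* Put $\sigma=\epsilon P^{-1/2}$ and $M_k=\int\nabla\psi_k\nabla\psi_k^T\,dx$. The matrices $M_k$ have uniformly bounded inverses. Define

$$K=1+\sum_kg_k\cdot\nabla\psi_k,\qquad g_k=\sigma|\Omega|\,M_k^{-1}\nabla\phi_0(p_k).$$

Since $|\nabla\psi_k|\le CP^{1/2}$, we have $|K-1|\le C\epsilon$.

The identity $\int\nabla\psi_k\,dx=0$ shows that $a=a_0$ on $V_{J'}$, and that

$$a(\psi_k,v)=\sigma|\Omega|\,\nabla\phi_0(p_k)\cdot\nabla v(p_k),\qquad v\in V_{J'}. \tag{12}$$

In particular, $a(\psi_k,\phi_0)=\sigma$. Each $\psi_k$ is even with respect to $p_k$, so $a(\psi_k,\psi_k)=1$. For all other basis functions, the normalizations in $a$ and $a_0$ differ by a factor $1+O(\epsilon)$.

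*The iteration.* We consider errors of the form

$$e=\sum_ky_k\psi_k-\xi\phi_0,\qquad Y:=\sum_ky_k .$$

Their residuals at $\psi_k$ and at $\phi_0$ are

$$r_k=y_k-\sigma\xi,\qquad r_0=\sigma Y-\xi .$$

Start with $1=y_1>\cdots>y_P\ge1-\epsilon$ and $\xi=\sigma Y$. Suppose that so far only $\phi_0$ and $\psi_1,\ldots,\psi_q$ have been picked, where $q<P$. We claim that the next pick is $\phi_0$ or $\psi_{q+1}$, and that the following conditions are preserved:

$$0\le\xi\le\sigma P,\qquad -1-\sigma\le r_0\le0,\qquad \epsilon^2\ge y_1\ge\cdots\ge y_q\ge\sigma\xi. \tag{13}$$

They hold initially, when $q=0$ and the last condition is void.

Assume (13). The coefficients $y_k$ with $k>q$ still have their initial values. Hence $r_{q+1}\in[1-2\epsilon,1]$, and $r_{q+1}>|r_k|$ for all other $k\ge1$. We show that every basis function $\phi$ other than $\phi_0$ and the $\psi_k$ satisfies

$$|a(e,\phi)|\le\theta+C\epsilon. \tag{14}$$

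First let $\phi$ have level $j\le J''$. For $T\in\mathcal T_j$, put $Y_T=\sum_{p_k\in T}y_k$. By (13), the sequence $(y_k)$ has total variation at most 2. Comparing two simplices block by block gives $|Y_T-Y/n_j|\le2$. Now (12) and $|T|=|\Omega|/n_j$ imply

$$\sum_ky_ka(\psi_k,\phi)=\sigma|\Omega|\sum_{T\in\mathcal T_j}Y_T(\nabla\phi_0\cdot\nabla\phi)|_T=\sigma Ya_0(\phi_0,\phi)+O(\sigma n_j^{1/2}).$$

Here we used that $\phi$ lives on $O(1)$ simplices, where $|\nabla\phi|\le Cn_j^{1/2}$. Since $n_j\le P$, it follows that $a(e,\phi)=r_0\,a_0(\phi_0,\phi)+O(\epsilon)$. Then (11) and (13) give (14).

Next let $\phi$ have level $j>J''$. Its support has measure $O(1/P)$, so

$$|\xi\,a(\phi_0,\phi)|\le\sigma P\cdot CP^{-1/2}=C\epsilon .$$

It overlaps $O(1)$ of the $\psi_k$, and $a(\psi_k,\phi)=a_0(\psi_k,\phi)+O(\epsilon)$ for each of them. At most one of the numbers $a_0(\psi_k,\phi)$ is nonzero: all vanish if $j\le J'$, and there is at most one overlap if $j>J'$. Since $0\le y_k\le1$, (14) follows from (11).

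Choose $\epsilon_0\le1/10$ so small that $|K-1|\le1/2$ and $\theta+C\epsilon_0<1-2\epsilon_0$. Then only two picks are possible.

- If $\psi_{q+1}$ is picked, then $|r_0|\le r_{q+1}\le1$. The step replaces $y_{q+1}$ by $\sigma\xi$, and lowers $r_0$ by an amount between $(1-2\epsilon)\sigma$ and $\sigma$.
- If $\phi_0$ is picked, then $1-2\epsilon\le|r_0|\le1+\sigma$. The step lowers $\xi$ to $\sigma Y\ge0$, and raises $r_0$ to zero.

In both cases (13) is preserved, which proves the claim.

*The count.* Stop after the pick of $\psi_{P/2}$. The picks of the $\psi_k$ have lowered $r_0$ by a total between $(1-2\epsilon)\epsilon\sqrt P/2$ and $\epsilon\sqrt P/2$. Each pick of $\phi_0$ has raised $r_0$ by an amount between $1/2$ and $2$. Since $r_0$ started at 0 and now lies in $[-2,0]$, the number $\nu$ of picks of $\phi_0$ satisfies

$$\tfrac14(1-2\epsilon)\,\epsilon\sqrt P-1\le\nu\le\epsilon\sqrt P .$$

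In total there have been at most $P\le N$ steps. Every pick of $\phi_0$ has changed all $P$ residuals $r_k$.

Finally, $\|e^{(0)}\|_a^2\le P$, while the current error satisfies

$$\|e\|_a^2=\sum_ky_k^2-2\sigma\xi Y+\xi^2\ge(1-\epsilon^2)\sum_ky_k^2\ge(1-\epsilon^2)(1-\epsilon)^2\frac P2>\frac P4 .$$

So the error has not yet been halved. $\square$

Part a) and its proof carry over to the bilinear elements used in the experiments of [6]. We have not tried to lower the exponent 5, and we make no claim about practical running times. Two questions about the exact pick remain open:

- whether updating all affected residuals has nearly linear cost for a fixed smooth coefficient;
- whether some other implementation achieves nearly linear cost with $\beta=1$ on the multilevel system. The matrices of Theorem 2 are not of this type.
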